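# An invariant measure and the mean rate of convergence of an accelerated row projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the accelerated row projection algorithm of Scolnik, Echebest, Guardarucci and Vacchino can converge on a nonsingular system of order $n$ whose blocks have at least three rows and are not mutually orthogonal. Up to scaling, its iterative step preserves an explicit probability measure. Consequently, if the first step also uses an aggregate hyperplane through the starting point, convergence is exactly linear for almost every point and hyperplane. For large, ill-conditioned systems with a bounded number of blocks of comparable size, the number of iterations per digit, averaged over the invariant measure, is of order $\lambda_{\min}(H)^{-1/2}+\operatorname{tr}(H^{-1})/n$, where $H$ is the sum of the block projectors. For systems made of many copies of a fixed one, we determine the limiting convergence factor under this measure. The original first step, which uses no hyperplane, corresponds to a null set of starts and is not covered.

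**Keywords:** Projected aggregate methods, lower bounds, conjugate gradients, invariant measures.

**AMS(MOS) subject classification.** 65F10, 37A05.

## 1 Introduction.

Block row projection methods solve a system $A^tx=b$ by combining the projections of the current point onto $q$ groups of equations. Let $P_i$ be the orthogonal projector onto the row space of the $i$th group. With fixed positive weights $w_i$, the iteration can be accelerated by conjugate gradients [2]. It then terminates, and its convergence factor is bounded by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of $H_w=\sum_i w_iP_i$.

Scolnik, Echebest, Guardarucci and Vacchino [12] recompute the weights at each iteration so as to minimize the distance to the solution. Their accelerated algorithm, ALG2, also keeps the new point on the previous aggregate hyperplane. They prove that it converges, and that keeping the hyperplane strictly improves the step. The method is related to multipreconditioned conjugate gradients [3], but it stores only one old direction. Since its weights change, the polynomial arguments used for Krylov methods do not give its rate.

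The closest lower bounds known to us concern a single new direction per step. Crowder and Wolfe [5] showed that conjugate gradients can converge only linearly when the first direction is changed. Powell [10] proved that, with an arbitrary first descent direction, the method either terminates or converges only linearly. Knyazev and Lashuk [7] reduced its speed to that of steepest descent by choosing an unfavourable preconditioner at every step. Upper bounds for related locally optimal eigenvalue iterations are given in [13]. These results do not determine the rate on a given system when several weights are chosen by the algorithm itself.

Like [5] and [10], we allow a general first direction. We then study the normalized errors, an approach that goes back to Akaike [1] and Forsythe [6]; see [4] for recent developments. The idea of computing rates as ergodic averages of a normalized algorithm is taken from [11].

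Our first result is that the step of ALG2 preserves a smooth probability measure $\nu$ on normalized pairs of consecutive errors. This holds for every nonsingular system whose blocks have at least three rows and are not mutually orthogonal. For almost every start, ALG2 therefore neither terminates nor converges superlinearly.

The second result bounds the mean rate from both sides. Let $H=\sum_iP_i$ and

$$\eta=\min\Big\{\sqrt{\lambda_{\min}(H)},\ \frac{n}{\operatorname{tr}H^{-1}}\Big\}.\tag{1.1}$$

If $\eta$ is small and $n\eta\ge\log(1/\eta)$, the $\nu$-mean number of iterations per digit is of order $1/\eta$. The constants depend only on the ratio of $n$ to the smallest block size. In this range, ALG2 attains the square root speed of conjugate gradients on average exactly when the harmonic mean of the eigenvalues of $H$ is at least of order $\sqrt{\lambda_{\min}(H)}$.

In Section 2 we construct the measure and prove linear convergence. Section 3 contains the two bounds. In Section 4 we compute exact limiting rates for replicated systems and give examples.

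## 2 The Algorithm: Invariant Measure and Linear Convergence.

Let $A=[A_1,\ldots,A_q]\in\Re^{n\times n}$, with $A_i\in\Re^{n\times m_i}$. In Sections 2 and 3 we assume:

**(H)** $A$ is nonsingular, $m_i\ge3$ for all $i$, and the subspaces $R(A_i)$ are not mutually orthogonal.

Thus $q\ge2$ and $N=n-q\ge 2n/3\ge4$. Norms are Euclidean and arithmetic is exact.

Let the columns of $U_i$ be an orthonormal basis of $R(A_i)$, and let $U=[U_1,\ldots,U_q]$. Then $P_i=U_iU_i^t$ and $H=UU^t$. The matrix $G=U^tU$ has the same eigenvalues as $H$, and is not block diagonal.

We write $x^*$ for the solution and $e^k=x^*-x^k$ for the error. The direction supplied by the $i$th block is $P_ie^k$. ALG2 repeats the following step, in which $P_{v^\perp}$ is the orthogonal projector onto $v^\perp$.

**Iterative Step:** Given $x^k$ and $v\ne0$ with $v^te^k=0$,

- let $x^{k+1}$ be the point of $x^k+\operatorname{span}\{P_{v^\perp}P_ie^k\}_{i=1}^q$ nearest to $x^*$;
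- set $v=x^{k+1}-x^k$.

Equivalently, $e^{k+1}$ is the component of $e^k$ orthogonal to $v,P_1e^k,\ldots,P_qe^k$.

A *start* is a pair $(x^0,v)$ with $v\ne0$ and $v^te^0=0$. It can be chosen without knowing $x^*$, by taking $v=Ac$ with $c^t(A^tx^0-b)=0$. "Almost every start" means almost every $x^0$ and then almost every such $v$. In [12] the first step is made without $v$.

We call $f\in\Re^n$ *regular* if $P_if\ne0$ for all $i$. In that case

$$V(f)=\{P_1f,\ldots,P_qf\}^\perp$$

has dimension $N$. We decompose

$$f=p+s,\qquad p\in V(f),\quad s\perp V(f).$$

Here $s\ne0$, because $f^tP_if>0$. Define

$$\Omega=\{(e,f):\ e,f\text{ regular},\ e^tP_if=0\text{ for all }i\},$$

$$\mathcal M=\{(e,f)\in\Omega:\ (e-f)^tf=0\}.$$

For $(e,f)=(e^{k-1},e^k)$, the equations of $\mathcal M$ are the conditions (C1) and (C2) on which the analysis in [12] rests. On $\Omega$ we use the notation

$$v=e-f,\qquad \xi=e-p\in V(f),\qquad\text{so that}\quad \|v\|^2=\|\xi\|^2+\|s\|^2 .$$

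**Lemma 2.1**

*(i) For almost every $f$ we have $p\ne0$.*

*(ii) For almost every start, $(e^0,e^1)\in\mathcal M$. A subset of the manifold $\mathcal M$ is null if and only if the set of starts leading to it is null.*

*(iii) If $(e^{k-1},e^k)=(e,f)\in\mathcal M$, then $\xi\ne0$ and the next error is*

$$g=p-\frac{\|s\|^2}{\|\xi\|^2}\,\xi .\tag{2.1}$$

*Moreover, $(f,g)\in\mathcal M$ for almost every $(e,f)\in\mathcal M$.*

**Proof.** Since $p$ is a rational function of $f$, for (i) it suffices to find a regular $f$ and an $e\in V(f)$ with $e^tf\ne0$. Choose $i\ne j$ and vectors $a,c$ with $a^t(G^{-1})_{ij}c\ne0$. Let $U^te$ have $a$ as its $i$th block and zeros elsewhere. Let $U^tf$ have $c$ as its $j$th block and small nonzero blocks elsewhere, the $i$th being orthogonal to $a$. Then $e\in V(f)$ and $e^tf=(U^te)^tG^{-1}U^tf\ne0$.

For (ii), fix a regular $f=e^0$ with $p\ne0$. A pair $(f,g)$ belongs to $\mathcal M$ exactly when $g$ is a regular point of the sphere

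$$\Gamma(f)=\{g\in V(f):\ g^t(p-g)=0\}.$$

Thus $\mathcal M$ is an open subset of a smooth bundle of spheres. Each equation $P_ig=0$ defines a proper subspace of $V(f)$, so almost every point of $\Gamma(f)$ is regular.

If $u\neq0$ is the projection of the initial direction $v$ onto $V(f)$, the step gives

$$g=p-\frac{p^tu}{\|u\|^2}\,u.\tag{2.2}$$

The linear map $v\mapsto u$ takes $f^\perp$ onto $V(f)$, because $s\ne0$. Formula (2.2) is a diffeomorphism from the lines of $V(f)$ not orthogonal to $p$ onto $\Gamma(f)\setminus\{p\}$. Fubini's theorem gives (ii).

For (iii), we have $v=\xi-s$, so $v^tf=0$ reads $p^t\xi=\|s\|^2$. Hence (2.2), with $u=\xi$, gives (2.1). For fixed $f$, this formula maps the hyperplane $p^t\xi=\|s\|^2$ diffeomorphically onto $\Gamma(f)\setminus\{p\}$. The last assertion follows. □

**Remark 1.** The first step of [12] gives $e^1=p$, a single point of $\Gamma(e^0)$. Our starts include arbitrarily small perturbations of that step, but a statement about almost every start need not hold for the step itself.

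### 2.1 The invariant measure.

Let $\Lambda$ be a smooth positive measure and let $\phi$ have nonzero differential on $\{\phi=0\}$. We denote by $\delta(\phi)\Lambda$ the induced measure on that set, namely the limit of $(2\epsilon)^{-1}\Lambda$ restricted to $\{|\phi|<\epsilon\}$. It is smooth and positive. It is preserved by every diffeomorphism that preserves $\Lambda$ and $\phi$, and $\delta(a\phi)=\delta(\phi)/|a|$ for a nonvanishing smooth function $a$.

On $\Omega$ we put

$$\Lambda=\|e-f\|^{-2N}\prod_{i=1}^q\delta(e^tP_if)\,de\,df,\qquad \tau=\frac{\|e\|^2-\|f\|^2}{\|e-f\|^2}.$$

Let $D(f)$ be the square root of the Gram determinant of $P_1f,\ldots,P_qf$. In the variables $(f,\xi)$,

$$\Lambda=\frac{d\xi\,df}{D(f)\,(\|\xi\|^2+\|s\|^2)^N},\qquad \tau=\frac{\|\xi\|^2+2p^t\xi-\|s\|^2}{\|\xi\|^2+\|s\|^2}.\tag{2.3}$$

In particular $\mathcal M=\{\tau=1\}$. The differential of $\tau$ does not vanish on $\mathcal M$, because $p\ne0$ there.

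We extend the iterative step to $\Omega$ by setting $T(e,f)=(f,g)$, with $g$ given by (2.1). This is defined on the open set where $\xi\ne0$ and $g$ is regular.

**Lemma 2.2** *The map $T$ is a diffeomorphism onto its image. It commutes with dilations and preserves both $\Lambda$ and $\tau$.*

**Proof.** The map is the composition of $(e,f)\mapsto(g,f)$ with the exchange of the two vectors. The exchange preserves $\Lambda$ and changes the sign of $\tau$.

For fixed $f$, the first map is the involution $\xi\mapsto\xi'=-\|s\|^2\xi/\|\xi\|^2$. The absolute value of its Jacobian on $V(f)$ is $(\|s\|^2/\|\xi\|^2)^N$, while

$$\|\xi'\|^2+\|s\|^2=\frac{\|s\|^2}{\|\xi\|^2}\,(\|\xi\|^2+\|s\|^2).$$

By (2.3), it preserves $\Lambda$. Substitution in (2.3) shows that it also changes the sign of $\tau$. Both maps commute with dilations. □

The measures $\Lambda$ and $\delta(\tau-1)\Lambda$ are invariant under $(e,f)\mapsto(re,rf)$, $r>0$. Each is therefore the product of $dr/r$ and a measure on rays. The measure of a set of rays is the mass of its part in $\{0\le\log h\le1\}$, where $h$ is any positive function homogeneous of degree one. This mass does not depend on $h$. Replacing $h$ by $h\circ T$ shows that $T$ preserves the two measures on rays, wherever it is defined.

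The next two lemmas show that these measures are finite. We normalize them to probabilities $\nu_0$, on the rays of $\Omega$, and $\nu$, on the rays of $\mathcal M$. Their expectations are denoted by $E_0$ and $E$.

**Lemma 2.3** *The measure induced by $\Lambda$ on rays is finite. Under $\nu_0$, with the normalization $\|v\|=1$:*

*(i) the density of $v$ on the unit sphere is proportional to $\prod_i\alpha_i^{m_i-2}$, where $\alpha_i=\|P_iv\|$;*

*(ii) given $v$, the blocks of $y=U^t(e+f)$ are $y_i=\alpha_i\omega_i$, where the $\omega_i$ are independent and uniform on the unit spheres of $\Re^{m_i}$.*

**Proof.** The change of variables $(e,f)\mapsto(v,y)$ is linear and invertible, and

$$4e^tP_if=\|y_i\|^2-\|P_iv\|^2 .$$

In polar coordinates, $\delta(\|y_i\|^2-\alpha_i^2)\,dy_i$ is a constant times $\alpha_i^{m_i-2}d\omega_i$. This gives (i) and (ii). The density in (i) is bounded, so the measure is finite. □

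We shall use the scale invariant quantities

$$X=\frac{\|p\|^2}{\|s\|^2},\qquad R=\frac{\|e+f\|^2}{\|v\|^2},$$

and the notation

$$\psi(X)=(1+X)^{-1/2}\Big(\frac X{1+X}\Big)^{(N-2)/2},\qquad Z=E_0\,\psi(X).$$

Note that $0\le\psi\le1$, and that $Z>0$ by Lemma 2.1 (i). Conditioning on $f$ will always mean conditioning on its direction.

**Lemma 2.4**

*(i) $E_0[R\mid f]=1+2X$ and $\sqrt R\le1+2\sqrt X$.*

*(ii) The measure induced by $\delta(\tau-1)\Lambda$ on rays is finite and nonzero. For every measurable $\phi\ge0$,*

$$E\,\phi(X)=Z^{-1}E_0[\phi(X)\psi(X)].\tag{2.4}$$

*(iii) Under $\nu$ we have $\|f\|^2/\|v\|^2=BX$, where $B$ is independent of $X$ and has the Beta distribution with both parameters $(N-1)/2$.*

**Proof.** Polar coordinates give the following fact. The measure $(a^2+\|\zeta\|^2)^{-d}d\zeta$ on $\Re^d$ has mass $c_da^{-d}$, where $c_d$ depends only on $d$. After normalization, $a^2/(a^2+\|\zeta\|^2)$ has the Beta distribution with both parameters $d/2$.

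Apply this fact to (2.3), with $\|f\|=1$. The mass of the fibre over $f$ is $c_N\|s\|^{-N}/D(f)$, and $E_0[\|s\|^2/\|v\|^2\mid f]=1/2$. Since $e+f=2p+\xi+s$ and $\|\xi+s\|=\|v\|\ge\|s\|$, we have $\sqrt R\le1+2\sqrt X$ and

$$R=1+\frac{4\|p\|^2+4p^t\xi}{\|v\|^2}.$$

The conditional law of $\xi$ is symmetric, so (i) follows.

On $\mathcal M$, write $\xi=(\|s\|^2/\|p\|^2)p+\zeta$, with $\zeta\in V(f)\cap p^\perp$. Then $\|v\|^2=1/X+\|\zeta\|^2$. Since $\tau-1=2(p^t\xi-\|s\|^2)/\|v\|^2$, the fibre measure of $\delta(\tau-1)\Lambda$ is

$$\frac{d\zeta}{2\|p\|D(f)\,(1/X+\|\zeta\|^2)^{N-1}}.$$

The same fact, with $d=N-1$, gives (iii). The ratio of the mass of this fibre to the preceding one is a constant times $\|s\|\,\|p\|^{N-2}=\psi(X)$. This proves (ii). □

**Theorem 2.1** *Under (H), the iterative step of ALG2 preserves the probability $\nu$. This probability has a smooth positive density on the rays of $\mathcal M$.*

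**Proof.** By Lemma 2.1 (iii), the domain of $T$ has full $\nu$-measure. By Lemma 2.2, $T$ maps it bijectively onto its image and preserves measure. Since $\nu$ is finite, the image also has full measure. The assertion on the density follows from the construction. □

### 2.2 Linear convergence.

Let $\ell=\log(\|e\|/\|f\|)$. On $\mathcal M$ we have $\|e\|^2=\|f\|^2+\|v\|^2$, so

$$\ell=\tfrac12\log\Big(1+\frac1{BX}\Big)>0 .$$

**Lemma 2.5** *We have*

$$E\,\ell\le\frac{2\log(1/Z)}{N-3},\qquad E(1/\ell)\le1+EX .$$

**Proof.** By (2.4), $E(1+1/X)^{(N-2)/2}\le1/Z$. Jensen's inequality gives

$$E\log(1+1/X)\le\frac{2\log(1/Z)}{N-2}.$$

Bernoulli's inequality gives $\ell\le(2B)^{-1}\log(1+1/X)$. The first bound now follows from independence and $E(1/B)=2(N-2)/(N-3)$.

For the second, use $\frac12\log(1+1/a)\ge1/(1+2a)$ for $a>0$, and $EB=1/2$. □

**Theorem 2.2** *Assume (H). For almost every start, ALG2 does not terminate, and the limit*

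$$\gamma=\lim_{k\to\infty}\frac1k\log\frac{\|e^0\|}{\|e^k\|}$$

*exists and satisfies $0<\gamma<\infty$. Moreover, the sequence $(e^k,e^{k+1})/\|e^k\|$ returns infinitely often to every neighbourhood of each of its terms.*

**Proof.** By Theorem 2.1, almost every orbit stays in $\mathcal M$ forever. The function $\ell$ is integrable by Lemma 2.5. Birkhoff's theorem [14] states that the time averages of an integrable function, under a map preserving a probability, converge almost everywhere to its conditional expectation on the invariant $\sigma$-field $\mathcal I$. Hence

$$\gamma=E[\ell\mid\mathcal I],\tag{2.5}$$

which is positive and finite almost everywhere.

By Poincaré's theorem [14], almost every point of a measurable set returns to it infinitely often. Applying this to a countable base of open sets gives the last assertion. Lemma 2.1 (ii) transfers these conclusions to starts. □

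**Remark 2.** Theorem 2.2 of [12] says that the decrease $\|f-g\|^2$ of the squared error exceeds the decrease $\|s\|^2$ obtained without the old hyperplane. Their ratio is

$$\|v\|^2/\|\xi\|^2\le\|v\|^2/\|\zeta\|^2=1/(1-B).$$

Its $\nu$-mean is therefore at most $2+2/(N-3)$, on every system satisfying (H).

## 3 Bounds for the mean rate using the spectrum of $H$.

Let $\eta$ be given by (1.1), and put

$$\lambda=\lambda_{\min}(H),\qquad m=\min_im_i,\qquad Q=n/m .$$

We have $Q\ge q$, with equality for blocks of equal size. In this section the system is large and ill-conditioned, in the sense that

$$\frac{\log(1/\eta)}n\le\eta\le\frac1{144\,Q}.\tag{3.1}$$

In particular, $n\eta>5$ and $n>1440$.

By Lemma 2.5, a lower bound on the number of iterations follows from a lower bound on $Z$. With the normalization of Lemma 2.3, we have $R=y^tG^{-1}y$ and

$$E_0[R\mid v]=\sum_{i=1}^q\frac{\alpha_i^2}{m_i}\operatorname{tr}(G^{-1})_{ii}.\tag{3.2}$$

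We first show that the numbers $\alpha_i\le1$ are seldom small.

**Lemma 3.1** *With $\nu_0$-probability at least $1/2$, we have $\alpha_i^2\ge m_i^2/(18n^2)$ for all $i$.*

**Proof.** Let $k_i=m_i-2$, $d=\sum_ik_i$ and $M_i=P_i+\epsilon I$, with $\epsilon>0$. The function $F(v)=\prod_i(v^tM_iv)^{k_i/2}$ is homogeneous of degree $d$. Since $\|M_iv\|^2\le\|M_i\|\,v^tM_iv$ and $\operatorname{tr}M_i-2\|M_i\|\ge k_i$,

$$\Delta\log F=\sum_ik_i\Big(\frac{\operatorname{tr}M_i}{v^tM_iv}-\frac{2\|M_iv\|^2}{(v^tM_iv)^2}\Big)\ge\sum_i\frac{k_i^2}{v^tM_iv}.$$

On the unit sphere, homogeneity gives $\|\nabla\log F\|\ge d$ and $\int\Delta F=d(d+n-2)\int F$. Using $\Delta F=F(\|\nabla\log F\|^2+\Delta\log F)$, we obtain

$$\int F\sum_i\frac{k_i^2}{v^tM_iv}\le d(n-2)\int F .$$

Let $\epsilon\to0$. Fatou's lemma and Lemma 2.3 (i) give $E_0\sum_ik_i^2/\alpha_i^2\le n^2$. The result follows from Markov's inequality and $k_i\ge m_i/3$. □

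**Lemma 3.2** *Let $W$ be a coordinate of a uniform unit vector of $\Re^d$, $d\ge3$. Then*

*(i) $\mathbb EW^2=1/d$, $\mathbb EW^4\le3/d^2$, and $\mathbb E\exp(aW)\le\exp(a^2/(2d))$ for all real $a$;*

*(ii) $\Pr(W\ge a)\ge\frac1{25}\exp(-2da^2)$ for $0\le a\le1/2$.*

**Proof.** Part (i) follows from symmetry and the formula

$$\mathbb EW^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}.$$

The density of $W$ is $c(1-w^2)^{(d-3)/2}\le c$. Chebyshev's inequality gives $\Pr(|W|\le2/\sqrt d)\ge3/4$, so $c\ge3\sqrt d/16$. On the interval $[a,a+1/(4\sqrt d)]$ we have $w^2\le1/2$. The density there is at least $c\exp(-dw^2)\ge c\exp(-2da^2-1/8)$. Integrating over this interval gives (ii). □

**Lemma 3.3** *Under (3.1), $\log(1/Z)\le300\,nQ\eta$.*

**Proof.** Let $\mathcal E$ be the event $R\ge1/(36Q\eta)$. We condition on a vector $v$ for which the inequalities of Lemma 3.1 hold, and consider the two cases in (1.1).

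Suppose that $\eta=n/\operatorname{tr}H^{-1}$. Then (3.2) gives $E_0[R\mid v]\ge1/(18Q\eta)$. By Lemma 3.2 (i) and independence, every linear form in $y$ has fourth moment at most three times its squared variance. Since $R$ is a sum of squares of such forms, Minkowski's inequality gives $E_0[R^2\mid v]\le3E_0[R\mid v]^2$. By the Paley–Zygmund inequality, $\nu_0(\mathcal E\mid v)\ge1/12$.

Suppose that $\eta=\sqrt\lambda$. Let $u=(u_1,\ldots,u_q)$ be a unit eigenvector of $G$ for $\lambda$, and let $a=\sqrt{Q\eta}$. By Lemma 3.2 (ii), with probability at least $25^{-q}\exp(-2nQ\eta)$ we have $u_i^t\omega_i\ge a\|u_i\|$ for all $i$. Since $\sum_i\|u_i\|\ge1$, these inequalities imply

$$R\ge\frac{(u^ty)^2}\lambda\ge\frac{a^2}{18Q^2\lambda}=\frac1{18Q\eta}.$$

In both cases, using $q\le Q$ and $n\eta>5$,

$$\nu_0(\mathcal E)\ge\tfrac12\,25^{-q}\exp(-2nQ\eta)\ge\exp(-3nQ\eta).$$

On $\mathcal E$ we have $R\ge4$. Lemma 2.4 (i) then gives $X\ge R/16\ge1/(576Q\eta)$, and hence

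$$\psi(X)\ge(1+X)^{-1/2}\exp(-288\,nQ\eta).$$

By Lemma 2.4 (i) and (3.2), $E_0(1+X)\le E_0R\le\operatorname{tr}H^{-1}/m\le Q/\eta$. Hölder's inequality yields

$$E_0\big[\mathbf 1_{\mathcal E}(1+X)^{-1/2}\big]\ge\nu_0(\mathcal E)^{3/2}(\eta/Q)^{1/2}.$$

Finally, $\log(Q/\eta)\le Q+n\eta\le nQ\eta$. Altogether, $\log(1/Z)\le(288+\frac92+\frac12)\,nQ\eta$. □

**Theorem 3.1** *For every system and partition satisfying (H) and (3.1), the rate $\gamma$ of ALG2 satisfies*

$$\frac1{1000\,Q\,\eta}\ \le\ \frac1{E\gamma}\ \le\ E\,\frac1\gamma\ \le\ \frac{1000\,Q^2}\eta .$$

*In particular, for $0<\epsilon<1/2$, with $\nu$-probability at least $1-2\epsilon$,*

$$\frac{\epsilon\,\eta}{1000\,Q^2}\le\gamma\le\frac{1000\,Q\,\eta}\epsilon .$$

*These last inequalities hold on a set of starts of positive Lebesgue measure.*

**Proof.** By (2.5), $E\gamma=E\ell$. Since $N-3\ge0.6\,n$, Lemmas 2.5 and 3.3 give $E\gamma\le1000\,Q\eta$. The middle inequality is Jensen's.

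For the last inequality, Lemmas 2.3 and 3.2 (i) give $E_0\exp(c^ty)\le\exp(\|c\|^2/(2m))$ for all $c\in\Re^n$. Let $\theta=m\lambda/4$, and let $z$ be an independent standard Gaussian vector. If $\lambda_j$ are the eigenvalues of $G$, then

$$E_0\exp(\theta R)=\mathbb E_zE_0\exp\big(\sqrt{2\theta}\,z^tG^{-1/2}y\big)\le\prod_{j=1}^n\Big(1-\frac{2\theta}{m\lambda_j}\Big)^{-1/2}\le\exp\Big(\frac{2\theta\operatorname{tr}H^{-1}}m\Big).$$

Jensen's inequality, (2.4) and Lemma 2.4 (i) give

$$\exp\big(\theta E(1+2X)\big)\le Z^{-1}E_0\exp\big(\theta(1+2X)\big)\le Z^{-1}E_0\exp(\theta R).$$

By Lemma 3.3 and $\lambda\ge\eta^2$, it follows that

$$E(1+2X)\le\frac{2\operatorname{tr}H^{-1}}m+\frac{4\log(1/Z)}{m\lambda}\le\frac{2Q+1200\,Q^2}\eta .$$

From (2.5) and Lemma 2.5 we conclude that $E(1/\gamma)\le E(1/\ell)\le1+EX\le1000\,Q^2/\eta$.

The remaining assertions follow from Markov's inequality and Lemma 2.1 (ii). □

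**Remark 3.** The constants have not been optimized. We neither assume nor prove that $T$ is ergodic. Thus $\gamma$ may depend on the start, and its mean under another distribution of starts may be different.

## 4 Exact rates and examples.

Let $A$ be nonsingular of order $n$, with blocks that are not mutually orthogonal. In this section they may have any number of rows. Let $A^{(K)}$ be the direct sum of $K$ copies of $A$, whose $i$th block consists of the $K$ copies of $A_i$. This amounts to solving for $K$ right-hand sides with common weights. For $K\ge3$, $A^{(K)}$ satisfies (H). We denote its invariant probability by $\nu_K$.

For $\rho>0$ and $w\in\Re^q$, put

$$S(\rho,w)=\frac{(1+\rho^2)I-H_w}{2\rho}.$$

Let $\kappa_*$ be the infimum of the condition numbers of the positive definite matrices $H_w$.

**Theorem 4.1** *On the set $\|S(\rho,w)\|<1$, the function $\rho^{-2n}\det(I-S(\rho,w)^2)$ has a unique maximizer $(\bar\rho,\bar w)$. The rate $\gamma$ of ALG2 on $A^{(K)}$ satisfies*

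$$\lim_{K\to\infty}\int\big|\gamma-\log(1/\bar\rho)\big|\,d\nu_K=0 .$$

*Moreover,*

$$\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}<\bar\rho<1.\tag{4.1}$$

**Proof.** Let $F_0$, $F_1,\ldots,F_q$ and $F_{q+1}$ be the symmetric matrices of the quadratic forms $\|e-f\|^2$, $e^tP_if$ and $(e-f)^tf$ on $\Re^{2n}$. The positive definite matrices of the form $F_0+\sum_{j\ge1}c_jF_j$ are exactly

$$M=\begin{bmatrix}I&-S/\rho\\-S/\rho&I/\rho^2\end{bmatrix},\qquad \|S\|<1,$$

where $c_{q+1}=1-\rho^{-2}$ and $c_i=w_i/\rho^2$. The function to be maximized is $\det M$. The set of these matrices is convex. It is nonempty, as one sees by taking $\rho=1$ and small positive weights.

To prove that it is bounded, suppose that $\sum_{j\ge1}c_jF_j$ is positive semidefinite. Its upper left block vanishes, so its off-diagonal block vanishes too. This means $\sum_{i\le q}c_iP_i+c_{q+1}I=0$. If $c_{q+1}\ne0$, multiplication by $U^{-1}$ and $U^{-t}$ shows that $G^{-1}$ is block diagonal, which is excluded. Hence $c_{q+1}=0$, and then all the $c_i$ vanish. The set is therefore bounded, and the $F_j$ are linearly independent.

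The determinant vanishes on the boundary of the set, and its logarithm is strictly concave. So there is a unique maximizer $\bar M$, and $\operatorname{tr}(\bar M^{-1}F_j)=0$ for $j\ge1$. It follows that $\bar\Sigma=\bar M^{-1}/(2n)$ belongs to

$$\mathcal K=\{\Sigma\succeq0:\ \operatorname{tr}(F_0\Sigma)=1,\ \operatorname{tr}(F_j\Sigma)=0\text{ for }j\ge1\}.$$

Every $\Sigma\in\mathcal K$ has $\operatorname{tr}(\bar M\Sigma)=1$. Hence $\mathcal K$ is compact and, by the arithmetic-geometric mean inequality, $\bar\Sigma$ is the only maximizer of the determinant on $\mathcal K$.

With $\bar S=S(\bar\rho,\bar w)$ and $C=(I-\bar S^2)^{-1}$, we have

$$\bar M^{-1}=\begin{bmatrix}C&\bar\rho\bar SC\\ \bar\rho\bar SC&\bar\rho^2C\end{bmatrix}.$$

The constraints for $F_{q+1}$ and $F_0$ become

$$\operatorname{tr}(\bar SC)=\bar\rho\operatorname{tr}C,\qquad(1-\bar\rho^2)\operatorname{tr}C=2n.\tag{4.2}$$

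Thus $\bar\rho<1$. Since $\|\bar S\|<1$, the eigenvalues of $H_{\bar w}$ lie strictly between $(1-\bar\rho)^2$ and $(1+\bar\rho)^2$. This proves (4.1).

Now arrange a pair of errors for $A^{(K)}$ as a $2n\times K$ matrix $Y$, with one column for each copy, and let $\Sigma=YY^t$. With the normalization $\|v\|=1$, the measure $\nu_K$ is proportional to

$$\delta(\operatorname{tr}(F_0\Sigma)-1)\prod_{j\ge1}\delta(\operatorname{tr}(F_j\Sigma))\,dY .$$

Matrices $Y$ of deficient rank form a set of codimension $K-2n+1$, so they are $\nu_K$-null for large $K$. On matrices of full rank, $dY$ is a constant times $(\det\Sigma)^{(K-2n-1)/2}d\Sigma$ times the uniform measure on orthonormal frames. This is the Wishart change of variables [8]. Since the constraints are linear in $\Sigma$, the density of $\Sigma$ on $\mathcal K$ is proportional to $(\det\Sigma)^{(K-2n-1)/2}$.

On $\mathcal K$,

$$\ell=\tfrac12\log\frac{\operatorname{tr}\Sigma_{11}}{\operatorname{tr}\Sigma_{22}}=\tfrac12\log\Big(1+\frac1{\operatorname{tr}\Sigma_{22}}\Big).$$

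This function is continuous at $\bar\Sigma$, where it equals $\log(1/\bar\rho)$. By Hadamard's inequality, $\ell\det\Sigma$ is bounded. The complement of any neighbourhood of $\bar\Sigma$ therefore contributes an exponentially small amount to $\int|\ell-\log(1/\bar\rho)|\,d\nu_K$, and this integral tends to zero. By (2.5), the same holds with $\gamma$ in place of $\ell$. □

**Remark 4.** The number $\bar\rho$ is also the convergence factor of Polyak's stationary iteration [9] with weights $\bar w$ and momentum $\bar\rho^2$. Indeed, all the characteristic roots of that iteration have modulus $\bar\rho$.

**Examples.** Take two blocks, each with $n/2$ orthonormal rows, such that

$$A_1^tA_2=\operatorname{diag}(\sigma,\ldots,\sigma,0,\ldots,0),\qquad0<\sigma<1,$$

where $\sigma$ occurs $j\ge1$ times. The eigenvalues of $H$ belong to $\{1-\sigma,1,1+\sigma\}$, so conjugate gradients with equal weights terminates in at most three steps.

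Let $\kappa=(1+\sigma)/(1-\sigma)$. For a pair of coupled rows $a_1,a_2$, the Rayleigh quotients of $H_w$ at $a_1\pm a_2$ are $(w_1+w_2)(1\pm\sigma)/2$. Hence $\kappa_*=\kappa$.

**E1: Every order between $\sqrt\kappa$ and $\kappa$ occurs.** Here $Q=2$ and

$$\frac{\operatorname{tr}H^{-1}}n=1+\frac{2j}n\,\frac{\sigma^2}{1-\sigma^2}.$$

Since $1/\kappa\le\eta\le\sqrt{2/\kappa}$, condition (3.1) holds when $\kappa$ is large and $n\ge\kappa\log\kappa$. By Theorem 3.1, $E(1/\gamma)$ lies between two absolute constant multiples of

$$\sqrt\kappa+\frac jn\,\kappa .$$

**E2: The lower bound (4.1) is sharp.** Let $j=1$, fix $\sigma$, and let $n\to\infty$. Fix $\rho$ with $(\sqrt\kappa-1)/(\sqrt\kappa+1)<\rho<1$, and take $w_1=w_2=1+\rho^2$. Then $S$ has rank two and norm $\sigma(1+\rho^2)/(2\rho)<1$. By maximality, $\bar\rho^{-2n}\ge c\rho^{-2n}$, with $c>0$ independent of $n$. Together with (4.1), this gives

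$$\bar\rho\to\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**E3: Equal principal angles.** Let $n=2$ and $j=1$. All the principal angles between the two blocks of $A^{(K)}$ then have cosine $\sigma$. Equations (4.2) give $\operatorname{tr}(I\mp\bar S)^{-1}=4/(1\mp\bar\rho)$, whence

$$\operatorname{tr}\bar S=\frac{2\bar\rho}3,\qquad\det\bar S=\frac{\bar\rho^2-3}6 .$$

By symmetry and uniqueness, $\bar w_1=\bar w_2$. The eigenvalues of $(1+\bar\rho^2)I-2\bar\rho\bar S$ are therefore proportional to $1\pm\sigma$, and we obtain

$$\sigma=\frac{\bar\rho\sqrt{18-2\bar\rho^2}}{3+\bar\rho^2},\qquad\text{so that}\qquad\bar\rho=1-\frac{16}{3\kappa}+O(\kappa^{-2}).$$

**Conclusion:** Under (H), the convergence theorem for ALG2 cannot be strengthened to termination or superlinear convergence on any set of starts of positive measure. For systems satisfying (3.1), with $Q$ bounded, the order of its mean rate under the invariant measure is determined by the smallest eigenvalue and the harmonic mean of the spectrum of $H$. It remains open whether $T$ is ergodic for generic systems, and whether the same law holds for the unperturbed first step of [12].
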